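# Equilibria Without a Structural Causal Model in Any Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Blom and Mooij showed that no structural causal model (SCM) describes the equilibria of the basic enzyme reaction. We show that a change of variables removes this obstruction, and we ask whether that is always possible. We require an SCM to have no latent endogenous variables, and to give the exact equilibrium for every initial state and every perfect intervention on the chosen variables. We prove that a network of three mutually annihilating species has no SCM in any variables. For smooth systems that converge globally to a normally attracting manifold of fixed points, suitable smooth variables exist if and only if this manifold is diffeomorphic to a Euclidean space. For mass-action systems of this kind, with reactions of arbitrary order, such variables always exist for up to four species and can fail to exist for five. For seven species their existence is undecidable.

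## 1 INTRODUCTION

The equilibria of a dynamical system can often be summarized by a cyclic structural causal model [3, 4]. This may fail when the equilibrium depends on the initial state. Blom and Mooij [1] proved that it fails for the basic enzyme reaction. They introduced generalized structural causal models (GSCMs), later called causal constraints models [2], which can represent such equilibria. Related frameworks are developed in [5, 6, 7].

The impossibility theorems in [1, 2] concern four particular concentrations. However, causal models depend on the choice of variables [8, 9], and the same states can be described in many coordinate systems, each with its own perfect interventions. Is there a system that needs a generalized model however its variables are chosen? We know of no earlier result on this question.

In this work, we first show that the enzyme reaction is not such a system, and we then give one that is. It has three species and three bimolecular reactions. It has no SCM after any homeomorphic change of coordinates, even if we add any number of variables that relax to zero (Theorem 1). Here an SCM must use exactly the chosen variables and must be correct for every initial state.

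We then answer the question for *regular* systems, whose trajectories all converge to a smooth, normally attracting manifold of fixed points. Suitable variables exist exactly when this manifold is Euclidean (Theorem 2). For regular mass-action systems with reactions of arbitrary order, we prove that the smallest counterexample has five species (Theorem 3). For seven species, no algorithm decides whether suitable variables exist (Theorem 4).

Several of our tools come from earlier work. Structural equations are pinned down in [2] by intervening on all variables but one, and we do the same. Our normal form adapts the fiber bundle and global linearization arguments of [10]. The dichotomy closest to ours is that of [11] for smooth Polyak–Łojasiewicz functions, which become quadratic in suitable coordinates exactly when their set of minimizers is Euclidean. That work concerns gradient flows and does not involve interventions. The idea of encoding undecidable problems in algebraic hypersurfaces by exhaustive search appears in [12]. Our contribution is to show that an SCM forces this geometry, and to realize the obstructions by mass-action kinetics.

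### 1.1 PRELIMINARIES

A *box* is a product of intervals, each of which may be unbounded or a single point. We write $[n]=\{1,\dots,n\}$, and $x_{-j}$ for $x$ without its $j$th coordinate. Smooth means $C^\infty$.

#### 1.1.1 Dynamical systems

A *system* $\mathcal D$ is an equation $\dot x=f(x)$, where $f$ is locally Lipschitz on a box $\mathcal X\subseteq\mathbb R^n$ with nonempty interior. A trajectory *converges* if it stays in $\mathcal X$ for all $t\ge0$ and has a limit in $\mathcal X$. This limit is a fixed point, and we denote it by $\pi(e)$, where $e$ is the initial state. The *basin* of a fixed point $p$ is $\pi^{-1}(p)$. The intervention $\mathrm{do}(I,\xi)$ holds $x_I$ at $\xi\in\mathcal X_I$ from time zero onward, while the other variables start at $e$ and follow their own equations.

Multiplying $f$ by a smooth positive function only reparametrizes the trajectories of each intervened system. It therefore changes neither their convergence nor their limits.

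A system of concentrations is a *mass-action system* if $f$ is a finite sum of terms $\kappa x^\alpha(\alpha'-\alpha)$. Each term represents a reaction $\alpha\to\alpha'$, with $\alpha,\alpha'\in\mathbb N^n$ and rate $\kappa>0$.

#### 1.1.2 Structural causal models

As in Theorem 1 of [1], we treat the initial state as given.

**Definition 1.** A system *has an SCM at $e$* if there are functions $g_j:\mathcal X\to\mathcal X_j$ with the following property. For every intervention $\mathrm{do}(I,\xi)$, consider the equations

$$x_I=\xi,\qquad x_j=g_j(x)\quad(j\notin I).\tag{1}$$

If the intervened trajectory from $e$ converges, its limit is the only solution of (1). Otherwise (1) has no solution. The system *has an SCM* if it has one at every $e\in\mathcal X$.

The functions $g_j$ may depend on $e$ in any way. They may also be discontinuous and have self-loops. This freedom strengthens our negative results. The SCMs that we construct are smooth in $(x,e)$ and have no self-loops, so they also apply to random initial states.

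## 2 CHANGES OF VARIABLES

A *change of variables* is a diffeomorphism from $\mathcal X$ onto a box. It transforms $\mathcal D$ into a new system, whose perfect interventions clamp the new variables. In general these are different experiments from the old ones. Our negative results cover a much larger class of transformations.

**Definition 2.** A system $\mathcal D'$, with state space $\mathcal X'$ and limit map $\pi'$, is a *redescription* of $\mathcal D$ if there are $m\ge0$ and a homeomorphism $h:\mathcal X\times\mathbb R^m\to\mathcal X'$ such that

$$\pi'(h(x,y))=h(\pi(x),0),$$

where either side is defined whenever the other is.

Thus we may add relaxing variables, mix them with the old ones, and alter the transient dynamics, provided that the limits are preserved.

**Remark 1.** We do not allow variables to be hidden as well, since that would make the question trivial. For a convergent system one could add sensors $\dot y=x-y$, hide $x$, and obtain the SCM $y=\pi(e)$.

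### 2.1 THE BASIC ENZYME REACTION

**Example 1.** The reaction studied in [1] has positive concentrations $S,E,C,P$, positive rates, and equations

$$\dot S=k_0-k_1SE+k_{-1}C,\qquad \dot C=-\dot E=k_1SE-(k_{-1}+k_2)C,\qquad \dot P=k_2C-k_3P.$$

Replace $E$ and $C$ by the total enzyme $T=E+C>0$ and the occupancy $\theta=C/T\in(0,1)$. Then $\dot T=0$ and

$$\dot S=k_0-k_1TS(1-\theta)+k_{-1}T\theta,\qquad \dot\theta=k_1S(1-\theta)-(k_{-1}+k_2)\theta,\qquad \dot P=k_2T\theta-k_3P.\tag{2}$$

This system has the SCM

$$T=T(0),\qquad S=\frac{k_0+k_{-1}T\theta}{k_1T(1-\theta)},\qquad \theta=\frac{k_1S}{k_1S+k_{-1}+k_2},\qquad P=\frac{k_2T\theta}{k_3},\tag{3}$$

as we verify in Supplement A. Unlike the marginal model in [1], it keeps four variables and allows interventions on all of them.

### 2.2 BASINS OF ATTRACTION

All our negative results rest on the following observation. For a fixed point $p$, let $b_j(p)$ be the set of initial values from which the scalar equation $\dot x_j=f_j(x_j,p_{-j})$ converges to $p_j$. A scalar trajectory passes through every point between its start and its limit, so $b_j(p)$ is an interval. Hence $b(p)=\prod_j b_j(p)$ is a box.

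**Lemma 1.** *If a system has an SCM at $e$, then for every fixed point $p$,*

$$\pi(e)=p\iff e\in b(p).\tag{4}$$

*In particular, if a system has an SCM, then all its basins are boxes.*

*Proof.* The intervention $\mathrm{do}([n]\setminus\{j\},p_{-j})$ shows that $p_j=g_j(p)$ if and only if $e_j\in b_j(p)$. The empty intervention shows that these $n$ equations hold together if and only if $\pi(e)=p$. ∎

### 2.3 THE ANNIHILATION NETWORK

Pairwise annihilation is used in molecular winner-take-all circuits [13]. Consider the three reactions $X_i+X_j\to\emptyset$, for $1\le i<j\le3$, with unit rates:

$$\dot x_i=-x_i\sum_{j\ne i}x_j,\qquad x\in[0,\infty)^3.\tag{5}$$

**Theorem 1.** *No redescription of (5) has an SCM.*

*Proof.* All coordinates are nonincreasing, so every trajectory converges. Its limit has at most one nonzero coordinate. We have $\frac{d}{dt}(x_1-x_2)=-(x_1-x_2)x_3$, and similarly for the other pairs. Hence the order of the coordinates is preserved, and on the region $x_1>\max(x_2,x_3)$ the function

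$$H(x)=\frac{(x_1-x_2)(x_1-x_3)}{x_1}$$

is a constant of motion. Since $0<H\le x_1$ there, the limit is $(H,0,0)$. Outside this region $\pi_1=0$. In particular, $\pi_1$ is continuous.

Let $B_i$ be the basin of the $i$th unit vector. Then $B_1=\{\pi_1=1\}$ has empty interior, and its complement is disconnected. The cone $\{x_1\le\max(x_2,x_3)\}$ is connected, contains $B_2\cup B_3$, and misses $B_1$. By symmetry:

1. Each $B_i$ has empty interior and disconnects the state space.
2. Any two of the $B_i$ lie in a connected set that misses the third.

Both properties pass to the corresponding basins $B_i'$ of a redescription. Suppose that this redescription has an SCM. By Lemma 1 and property 1, $B_i'$ is a box contained in a slice $\{x\in\mathcal X':x_j=c\}$.

If $B_i'$ missed a point $z$ of this slice, its complement would contain the connected dense set $\{x_j\ne c\}\cup\{z\}$, and would therefore be connected. So each $B_i'$ is a whole slice. Disjoint slices of this form have the same index $j$. The middle slice then meets every connected set that contains the outer two, which contradicts property 2. ∎

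Supplement C gives a planar example for which the obstruction persists even if the SCM may fail on a null set of initial states that depends on the intervention.

## 3 REGULAR SYSTEMS

The fixed points of (5) form three rays that meet at the origin. One might hope that only such singularities can prevent a good choice of variables. We therefore turn to systems whose fixed points form a smooth manifold.

**Definition 3.** A system with smooth $f$ and open $\mathcal X$ is *regular* if:

- every trajectory converges;
- the fixed points form a smooth embedded submanifold $M$ of dimension $d$;
- at each $p\in M$, the Jacobian $Df(p)$ has $n-d$ eigenvalues with negative real part, counted with multiplicity.

These conditions are preserved by diffeomorphisms and by multiplying $f$ by a smooth positive function. We prove the following normal form in Supplement B.

**Lemma 2.** *For a regular system, $\pi$ is smooth of rank $d$, and $M$ is contractible. There is a diffeomorphism $h:\mathcal X\to M\times\mathbb R^{n-d}$ with first component $\pi$ and with $h(p)=(p,0)$ on $M$. It carries a smooth positive multiple of $f$ to a system $\dot p=0$, $\dot y=G(p,y)$, where*

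$$\langle G(p,y)-G(p,y'),\,y-y'\rangle\le-c(p)\,|y-y'|^2,\qquad c(p)>0.\tag{6}$$

### 3.1 CONSTANT VARIABLES

In Example 1 the conserved quantity became a variable in its own right. For regular systems this is necessary, even if we disregard a null set of initial states.

**Proposition 1.** *Suppose that a regular system has an SCM at Lebesgue-almost every initial state. Then there is a set $J$ of $d$ indices such that $f_J\equiv0$ and $\pi$ depends only on $x_J$. In particular, $M$ is diffeomorphic to $\mathbb R^d$.*

*Proof.* Let $\varphi_t$ be the flow, and fix $j$. Let $\sigma_t(e)$ be $e$ with its $j$th coordinate replaced by that of $\varphi_t(e)$. Near a given point, and for small $t\ge0$, both $\varphi_t$ and $\sigma_t$ are local diffeomorphisms. So for each such $t$ and almost every nearby $e$, (4) holds at all three of $e$, $\varphi_t(e)$ and $\sigma_t(e)$.

The first two points then lie in the box $b(\pi(e))$, and hence so does the third. This gives $\pi(\sigma_t(e))=\pi(e)$, which extends to all nearby $e$ by continuity. Differentiating at $t=0$, we obtain

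$$f_j\,\partial_j\pi=0\quad\text{on }\mathcal X,\text{ for every }j.\tag{7}$$

Put $J(x)=\{j:\partial_j\pi(x)\ne0\}$. Since $\pi$ has rank $d$, we have $|J(x)|\ge d$. If $j\in J(x)$, then $f_j$ vanishes near $x$ by (7), so the $j$th row of $Df(x)$ is zero. It follows that $D\pi\,Df=0$ everywhere.

Differentiating the identity $D\pi\,f=0$ now gives $D^2\pi(f,\cdot)=0$. Thus $D\pi$ is constant along trajectories, and $J(x)=J(\pi(x))$. At a fixed point $Df$ has rank $n-d$, so it has at most $d$ zero rows. Hence $|J(x)|=d$ everywhere. Since $J(x')\supseteq J(x)$ for $x'$ near $x$, the set $J(x)$ is locally constant, and therefore equal to a fixed set $J$.

So $\pi$ depends only on $x_J$, and $f_J\equiv0$ by (7). The projection $M\to\mathcal X_J$ has the smooth inverse $z\mapsto\pi(z,y_0)$, where $y_0$ is any fixed value of the other coordinates. ∎

### 3.2 WHEN DO SUITABLE VARIABLES EXIST?

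**Theorem 2.** *Let $\mathcal D$ be regular, with fixed-point manifold $M$ of dimension $d$.*

*(a) If $M$ is diffeomorphic to $\mathbb R^d$, then after some change of variables $\mathcal D$ has a smooth SCM without self-loops, with a unique solution under every intervention.*

*(b) Otherwise, after every change of variables, the set of initial states at which there is no SCM has positive outer Lebesgue measure.*

*(c) Some redescription of $\mathcal D$ has an SCM if and only if $M$ is homeomorphic to $\mathbb R^d$.*

*Proof.* (a) By Lemma 2 there are variables $(z,y)\in\mathbb R^d\times\mathbb R^{n-d}$ in which, up to a positive factor, $\dot z=0$ and $\dot y=G(z,y)$. By (6) we have $\partial G_j/\partial y_j\le-c(z)$. Hence $G_j=0$ is equivalent to $y_j=g_j(z,y_{-j})$ for a smooth function $g_j$. Take these structural equations together with $z_i=z_i(0)$.

Under any intervention, $z$ is constant. The vector field on the free $y$-coordinates still satisfies (6), as we see by taking $y$ and $y'$ equal on the clamped coordinates. Its flow is a strict contraction. It therefore has exactly one fixed point, which attracts every trajectory. This point is the unique solution of (1).

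(b) Apply Proposition 1 to the transformed system.

(c) If $M$ is homeomorphic to $\mathbb R^d$, Lemma 2 shows that $\dot z=0$, $\dot y=-y$ is a redescription. It has the SCM $z=z(0)$, $y=0$.

Conversely, suppose that a redescription $\mathcal D'$ with $n+m$ variables has an SCM. A box that is homeomorphic to a Euclidean space has only points and open intervals as factors, since otherwise it would be a manifold with nonempty boundary. In particular, $\mathcal X'$ is open.

By Lemma 2, $\pi'$ is continuous, and each basin of $\mathcal D'$ is closed in $\mathcal X'$ and homeomorphic to $\mathbb R^{n+m-d}$. By Lemma 1 it is also a box. Each factor that is not a point is both open and closed in $\mathcal X'_j$, so it equals $\mathcal X_j'$. By invariance of dimension, every basin is thus a slice $\{x_J=\text{const}\}$ with $|J|=d$.

For $|J|=d$, let $C_J$ be the set of points $x$ such that $\pi'$ is constant on the slice $\{x':x'_J=x_J\}$. These finitely many sets partition $\mathcal X'$, and they are closed because $\pi'$ is continuous. Since $\mathcal X'$ is connected, one $C_J$ is all of $\mathcal X'$. The fixed points of $\mathcal D'$ then project bijectively onto $\mathcal X'_J$, with continuous inverse $z\mapsto\pi'(z,y_0)$. Hence $M$ is homeomorphic to $\mathbb R^d$. ∎

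**Remark 2.** Suppose that a regular system has $d$ independent linear conservation laws $Lx$. At $p\in M$ we have $\ker L=\operatorname{im}Df(p)$, so $L|_M$ is a local diffeomorphism. On each convex set $\{Lx=c\}$, the continuous map $\pi$ takes values in a discrete set, and so it is constant. Thus $L$ maps $M$ diffeomorphically onto the open convex set $L(\mathcal X)$, and case (a) applies.

## 4 MASS-ACTION SYSTEMS

Contractible manifolds need not be Euclidean. We now show that such manifolds occur as the equilibria of regular mass-action systems. In this section the state space is $(0,\infty)^n$, and reactions may have any order.

We use the following results from topology. All manifolds are smooth.

- **(T1)** A compact contractible $n$-manifold is diffeomorphic to a ball if $n\ge6$ and its boundary is simply connected, or if $n=5$ and its boundary is diffeomorphic to $S^4$ [15, §9].
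- **(T2)** There is a compact contractible 4-manifold whose boundary is not simply connected and whose double is diffeomorphic to $S^4$ (Mazur [16]).
- **(T3)** Every finitely presented group with $H_1=H_2=0$ is the fundamental group of the boundary of a compact contractible 6-manifold (Kervaire [17]).
- **(T4)** There is a computable sequence of finite presentations of groups $\Gamma_i$, all with $H_1=H_2=0$, for which the triviality of $\Gamma_i$ is undecidable (Novikov; see [12, 18]).

A compact contractible manifold $W$ of dimension $d\ge3$ has connected boundary, by duality. If $\partial W$ is not simply connected, then the interior of $W$ is not simply connected at infinity, and so it is not homeomorphic to $\mathbb R^d$.

### 4.1 FROM MANIFOLDS TO REACTIONS

Let $\mathbb B$ be the closed unit ball in $\mathbb R^n$. For a smooth function $u$ on $\mathbb B$, put

$$q=|\nabla u|^2-(x\cdot\nabla u)^2,\qquad w=u\,(x\cdot\nabla u).$$

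Note that $q\ge(1-|x|^2)|\nabla u|^2\ge0$. On $\partial\mathbb B$, the zeros of $q$ are the critical points of $u|_{\partial\mathbb B}$.

**Definition 4.** The function $u$ is *admissible* if $\max(q,w)>0$ everywhere on $\mathbb B$.

If $u$ is admissible, then $\nabla u$ never vanishes, and $q>0$ both on the open ball and on $W_u=\{x\in\mathbb B:u(x)=0\}$. So $W_u$ is a compact manifold with boundary $W_u\cap\partial\mathbb B$.

**Lemma 3.** *From an admissible polynomial $u$ with rational coefficients, one can compute a regular mass-action system with $n$ species and rational rates whose fixed-point manifold is diffeomorphic to the interior of $W_u$.*

*Proof.* On the open ball consider

$$\dot x=-u\,v,\qquad v=\nabla u-(x\cdot\nabla u)\,x.\tag{8}$$

With $\rho=1-|x|^2$, we find

$$\dot u=-q\,u,\qquad\dot\rho=2w\,\rho.\tag{9}$$

Hence trajectories stay in the open ball for all time. Since $v\cdot\nabla u=q>0$ there, the fixed points are the zeros of $u$. At such a point the Jacobian is $-v\,\nabla u^{\top}$, which has the negative eigenvalue $-q$.

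We next prove convergence. The function $q$ is positive on the compact set $\{w\le0\}$. So there are constants $A,a>0$ with $2w+Aq\ge a$ on $\mathbb B$. Along a trajectory with $u\ne0$, (9) gives

$$\frac{d}{dt}\log\frac{|u|^A}{\rho}\le-a.$$

Since $\rho\le1$, it follows that $|u|$ decays exponentially. Both $|\dot x|$ and $|w|$ are bounded by constant multiples of $|u|$. The trajectory therefore has finite length, and $\log\rho$ stays bounded. So it converges to a point of the open ball, and (8) satisfies the three conditions of Definition 3.

It remains to move the system to the orthant. Let $\delta_j$ be the $j$th unit vector. The maps

$$x\mapsto y=\Big(x_1-\frac1{x_1},\dots,x_{n-1}-\frac1{x_{n-1}},x_n\Big),\qquad y\mapsto\frac{2(y+\delta_n)}{|y+\delta_n|^2}-\delta_n$$

are diffeomorphisms from $(0,\infty)^n$ onto the half-space $\{y_n>0\}$, and from there onto the open ball. The pullback of (8) has rational components, with a common denominator $Q$ that does not vanish on the orthant.

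Multiply this vector field by $x_1\cdots x_nQ^2$. The result is regular and polynomial, and every monomial $\kappa x^\alpha$ in its $j$th component has $\alpha_j\ge1$. That monomial is produced by the reaction $\alpha\to\alpha+\operatorname{sign}(\kappa)\delta_j$ with rate $|\kappa|$. ∎

**Lemma 4.** *Let $W$ be a compact contractible $(n-1)$-manifold. Suppose that $n\ge6$, or that $n=5$ and the double of $W$ is diffeomorphic to $S^4$. Then $W$ is diffeomorphic to $W_u$ for some admissible polynomial $u$ with rational coefficients.*

*Proof.* Choose a smooth function $\beta:W\to[0,\infty)$ that vanishes exactly on $\partial W$ and has nonzero differential there. The set

$$K=\{(p,t)\in W\times\mathbb R:t^2\le\beta(p)\}$$

is a compact smooth $n$-manifold. It deformation retracts onto $W$. Its boundary $\{t^2=\beta(p)\}$ is the double of $W$, which is simply connected by van Kampen's theorem. By (T1) we may identify $K$ with $\mathbb B$.

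Let $u_0$ be the function $t$ under this identification. Its zero set is $W$, and its differential never vanishes. At a critical point of $t|_{\partial K}$ we have $d\beta=0$, so $t\ne0$. At that point the outward directions are those in which $t^2$ increases, so $w>0$. Thus $u_0$ is admissible.

Admissibility is an open condition in the $C^1$ norm, and polynomials with rational coefficients are dense in that norm. Choose such a polynomial $u$ so close to $u_0$ that all functions on the segment between them are admissible. For each of these functions, zero is a regular value on both $\mathbb B$ and $\partial\mathbb B$. Their zero sets are therefore diffeomorphic, by Ehresmann's theorem for manifolds with boundary. ∎

### 4.2 THE THRESHOLD IS FIVE SPECIES

**Theorem 3.** *(a) Every regular mass-action system with $n\le4$, or with $d\le3$, has an SCM after a change of variables.*

*(b) For every $n\ge5$ there is a regular mass-action system with $n$ species and $d=4$ of which no redescription has an SCM.*

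*Proof.* (a) By Theorem 2(a), it suffices to show that the contractible manifold $M$ is diffeomorphic to $\mathbb R^d$. If $d=n$, then $M=\mathcal X$. If $d\le2$, the claim follows from the classification of curves and surfaces.

This leaves $d=3$. The manifold $M$ is semialgebraic, and $\sum_j(x_j+1/x_j)$ is a proper, smooth, semialgebraic function on it. By the semialgebraic Sard theorem [19], this function has finitely many critical values. So $M$ is diffeomorphic to the interior of a compact sublevel set $W$.

Since $W$ is contractible, its boundary is a 2-sphere. Attaching a ball gives a closed simply connected 3-manifold. By Perelman's proof of the Poincaré conjecture [20], that manifold is diffeomorphic to $S^3$. Removing the closed ball again shows that $M$ is diffeomorphic to $\mathbb R^3$.

(b) Apply Lemmas 4 and 3 to the manifold in (T2). This gives a regular mass-action system with five species whose fixed-point manifold is not homeomorphic to $\mathbb R^4$. For $n>5$, add species with $\dot x_j=1-x_j$, which preserves regularity and the manifold. Now apply Theorem 2(c). ∎

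### 4.3 UNDECIDABILITY

With two more species, the criterion in Theorem 2 cannot be checked by any algorithm.

**Theorem 4.** *No algorithm decides, for every regular mass-action system with seven species and rational rates, whether it has an SCM after some change of variables. The same holds for redescriptions.*

*Proof.* Given $i$, we search for an admissible rational polynomial $u$ in seven variables such that $\partial W_u$ has fundamental group $\Gamma_i$, the group in (T4). Such a polynomial exists by (T3) and Lemma 4.

The search is effective. Admissibility is a first-order statement about real numbers, so it is decidable. A triangulation of the compact semialgebraic set $\partial W_u$ is computable, and hence so is a presentation of its fundamental group (see [19] for both algorithms). An isomorphism between two finitely presented groups, if there is one, can be found by enumerating Tietze transformations. Interleaving these searches over all $u$, we eventually find a suitable polynomial.

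Let $\mathcal D_i$ be the system that Lemma 3 computes from $u$. Its fixed-point manifold $M$ is diffeomorphic to the interior of $W_u$, so $W_u$ is contractible by Lemma 2.

If $\Gamma_i$ is trivial, then $W_u$ is a 6-ball by (T1). By Theorem 2(a), $\mathcal D_i$ then has an SCM after a change of variables. If $\Gamma_i$ is nontrivial, then $M$ is not homeomorphic to $\mathbb R^6$. By Theorem 2(c), no redescription of $\mathcal D_i$ then has an SCM. An algorithm for either problem would therefore contradict (T4). ∎

## 5 CONCLUSION

We have strengthened the impossibility theorem of [1] so that it no longer depends on the choice of variables. This required a different example, since the enzyme reaction has an SCM in terms of total enzyme and occupancy. For regular systems the only obstruction is the shape of the manifold of fixed points. Under mass-action kinetics this obstruction first occurs with five species, and it is undecidable with seven. All these systems have a GSCM, by Theorem 2 of [1].

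Our regular counterexamples come from polynomial approximation, and we give no bound on the order of their reactions. We do not know whether a regular bimolecular counterexample exists. We also leave open whether Theorem 2 extends to SCMs with latent endogenous variables, or to SCMs that may fail on a null set of initial states that depends on the intervention.

# Supplementary Material

## A The enzyme reaction in new variables

Under every intervention on (2), $T$ stays at its initial or clamped value. The solutions of the intervened model (3) are exactly the fixed points of the intervened system with that value of $T$. It suffices to show that such a fixed point, if it exists, attracts every trajectory with that value of $T$.

The variable $P$ does not affect the others, and it converges to the required value whenever $\theta$ converges. If one of $S$ and $\theta$ is clamped, the other is either clamped or follows a stable linear equation whose fixed point lies in its range.

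Suppose that both are free. Then $\dot S+T\dot\theta=k_0-k_2T\theta$. So there is no fixed point if $k_2T\le k_0$, and exactly one otherwise. In the latter case choose $\bar\theta\in(k_0/(k_2T),1)$ and put

$$\bar S=\frac{(k_{-1}+k_2)\bar\theta}{k_1(1-\bar\theta)}.$$

The rectangle $[0,\bar S]\times[0,\bar\theta]$ is forward invariant. Indeed, $\dot S\le k_0-k_2T\bar\theta<0$ on its right edge, $\dot\theta\le0$ on its top edge, $\dot S>0$ on its left edge, and $\dot\theta\ge0$ on its bottom edge. As $\bar\theta\to1$, these rectangles cover all initial states.

The divergence of the $(S,\theta)$ field is negative, which excludes periodic orbits and homoclinic loops. By the Poincaré–Bendixson theorem, every trajectory converges to the fixed point. ∎

## B Proof of Lemma 2

Identify $\mathcal X$ with $\mathbb R^n$ by a diffeomorphism. After dividing $f$ by $1+|f|^2$, we may assume that its flow $\varphi_t$ exists for all real $t$. Put $k=n-d$.

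**The limit map.** We use the stable foliation theorem [14] in the following form. Near a smooth manifold of fixed points with the eigenvalues in Definition 3, the limit map is $C^r$, for each finite $r$. Since $\pi=\pi\circ\varphi_t$, the map $\pi$ is then smooth on $\mathbb R^n$.

It is a retraction onto $M$, so $M$ is contractible. It has rank $d$ near $M$, and hence everywhere. Differentiating $D\pi\,f=0$ at $p\in M$ and comparing dimensions gives

$$N_p:=\ker D\pi(p)=\operatorname{im}Df(p).$$

All eigenvalues of $A_p=Df(p)|_{N_p}$ have negative real part.

**Local coordinates.** Equip $N_p$ with the inner product

$$\langle a,b\rangle_p=\int_0^\infty (e^{tA_p}a)\cdot(e^{tA_p}b)\,dt.$$

It depends smoothly on $p$, and $\langle A_pa,a\rangle_p=-|a|^2/2$. Since $M$ is contractible, the bundle $N$ has a smooth orthonormal frame. This identifies $N$ with $M\times\mathbb R^k$ in such a way that $\langle A_py,y\rangle\le-2c(p)|y|^2$ for a continuous function $c>0$.

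Define

$$\Phi(x)=\Big(\pi(x),\ \big(\mathrm{Id}-D\pi(\pi(x))\big)(x-\pi(x))\Big)\in N.$$

This map identifies $M$ with the zero section and has invertible derivative along $M$. By the inverse function theorem for submanifolds, it restricts to a diffeomorphism between neighborhoods of the two. Since $\pi$ is conserved, the system in these coordinates is $\dot p=0$, $\dot y=A_py+R(p,y)$, where $R(p,0)=0$ and $D_yR(p,0)=0$.

**Extension.** Let $\chi:\mathbb R^k\to[0,1]$ be smooth, supported in the open unit ball, and equal to one for $|y|\le1/2$. Choose a smooth function $r>0$ on $M$ so small that the tube $|y|\le r(p)$ lies in the coordinate neighborhood, and that on this tube

$$\|D_yR\|\le\frac{c(p)}{1+\|\nabla\chi\|_\infty}.$$

Set $G(p,y)=A_py+\chi(y/r(p))R(p,y)$, where the second term is zero outside the tube. The $y$-derivative of that term has norm at most $c(p)$. This proves (6). It also shows that the flow $\psi_t$ of $(0,G)$ exists for all real $t$.

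The tube $U=\{|y|<r(p)/2\}$ is forward invariant under $\psi_t$. Let $V$ be the corresponding neighborhood of $M$. On $V$, the map $\Phi$ conjugates the two forward flows. Every trajectory of $\varphi_t$ enters $V$, and every trajectory of $\psi_t$ enters $U$. Hence

$$h(x)=\psi_{-t}\big(\Phi(\varphi_t(x))\big)$$

is independent of $t$ for large $t$, and defines a smooth conjugacy. Exchanging the two flows gives its smooth inverse. Its first component is $\pi$, and $h(p)=(p,0)$ on $M$. ∎

## C An example that tolerates null sets

Say that a system *has an SCM up to null sets* if the functions $g_j$ can be chosen for each $e$ so that, for every intervention, the requirement in Definition 1 holds for Lebesgue-almost every $e$. The exceptional set may depend on the intervention. On $\mathbb R^2$, with $r^2=x^2+y^2$, consider

$$\dot x=x(r^2-1)(4-r^2)+xy^2,\qquad\dot y=y(r^2-1)(4-r^2)-x^2y.\tag{10}$$

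**Proposition 2.** *No redescription of (10) has an SCM up to null sets.*

*Proof.* In polar coordinates, $\dot r=r(r^2-1)(4-r^2)$ and $\dot\vartheta=-r^2\sin\vartheta\cos\vartheta$. The basins of $(\pm2,0)$ are therefore the open sets $\{r>1,\ \pm x>0\}$. Their closures intersect in $\{x=0,\ |y|\ge1\}$, which is disconnected. So every redescription also has two nonempty open basins whose closures have a disconnected intersection.

Suppose that the redescription has an SCM up to null sets. For a given fixed point $p$, the proof of Lemma 1 uses only finitely many interventions. Hence the basin of $p$ differs from the box $b(p)$ by a null set. A nonempty open set and a box that differ by a null set have the same closure. The two closures are thus boxes, so their intersection is convex. This is a contradiction. ∎
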